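# The Value of Phase Information in Over-the-Air Estimation of Sparse Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Analog schemes estimate a $k$-sparse model in dimension $d$ over a Gaussian multiple-access channel with risk decaying as $1/n$, provided that all $n$ senders are phase-aligned. We study how the risk depends on the phase information available. The senders have $s\le n$ channel uses at a fixed signal-to-noise ratio, output feedback, and $b$ nats of information about the gains, whose law is invariant under negating any one sender's gains. We prove a data processing inequality, valid for arbitrary encoders and for a receiver that knows the gains, in which $n$ is replaced by $N\asymp\min\{n,\ s\log n+b\}$. It applies even when the only unknown is one fixed sign per sender, and on that channel we give schemes to compare with it. For the sparse product Bernoulli model with $s\ge 2d$, the minimax risk is $\Theta(k/N)$. For the sparse Gaussian location model with bounded entries and $k\log d\lesssim s\le d$, it is $\Theta(k\min\{1,\log^2 d/\log n\})$ when $sN\le d^{1-\gamma}$ for a fixed $\gamma>0$, and $kd/(sN)$ up to logarithmic factors when $sN\ge d$.**

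## I. Introduction

Suppose that $n$ wireless nodes each hold one sample from a distribution $p_\theta$, and that a server wants to estimate $\theta\in\mathbb R^d$. If the nodes transmit together, the channel adds their signals and so does the averaging for them. Lee, Barnes and Özgür [1] showed that this gives risk of order $1/n$, whereas sending independent bits at the Shannon capacity gives at best order $1/\log n$. Lee, Barnes, Zhan and Özgür [2] extended the approach to sparse models. For a $k$-sparse Gaussian mean, their compressed sensing scheme needs only about $k\log(d/k)$ channel uses.

These comparisons account for power and bandwidth. They also rely on a third resource, which [2] explicitly leaves out of its model: every sender must know its channel phase. Acquiring $n$ phases can cost far more than the few channel uses spent on estimation. How much of the analog advantage is paid for by this information? Could nonlinear coding, feedback or a well-informed receiver replace it?

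We show that they cannot, even when each phase is known up to a single fixed sign. With $s\le n$ channel uses and $b$ nats of channel information at the senders, the effective number of senders is

$$N\asymp\min\{n,\ s\log n+b\}.$$

For two hypotheses with bounded likelihood ratio, no scheme is worth more than $O(N)$ samples. Conversely, when the signs are fixed and feedback is available, order $N$ senders can be aligned. This determines the sparse Bernoulli risk up to constants when $s\ge2d$. In the sparse Gaussian model it gives a transition at $sN\approx d$. For example, with $b=0$ and $n$ polynomial in $d$, improving on the trivial risk by more than a constant factor takes $d^{1/2-o(1)}$ channel uses even if $k=1$.

Particular analog schemes are known to degrade under zero-mean fading [3], [4]. There are also many designs for noncoherent computation [5]–[7] and for quantized phase feedback [8]. The limits established in those works concern specified families of encoders. The converse in [1], which rests on [9], covers all encoders without feedback, but it decays as $1/(n\log n)$ and does not detect missing phases. In a different setting, Davoodi and Jafar [10] showed that finite-precision channel knowledge collapses the degrees of freedom of broadcast channels. Their argument requires gains with bounded densities.

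Closest in spirit to our converse are the lower bounds of Shamir [11] and Braverman *et al.* [12] for digital protocols. In such protocols the samples remain independent given the transcript. This fails when the transcript consists of sums, and our main technical step is a substitute for it. On the achievability side, Amiraz, Krauthgamer and Nadler [13] showed that Gaussian tails let many machines find a sparse support with little communication. One of our schemes builds on that observation.

Section II gives the model and Section III the general inequality. Sections IV and V treat the two sparse models, Section VI discusses the results, and Section VII contains the proofs.

## II. Problem formulation

In channel use $t=1,\dots,s$, the receiver observes

$$Y_t=\sum_{i=1}^n H_{it}X_{it}+Z_t, \tag{1}$$

where the $Z_t\sim\mathcal N(0,\sigma_{\rm n}^2)$ are independent. We assume throughout that $\mathbb E H_{it}^2\le1$ and that $H\in\mathbb R^{n\times s}$ is **sign-symmetric**: negating any one row leaves its law unchanged. Dependence over time is arbitrary.

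Two special cases appear in our upper bounds.

- In the **sign channel**, $H_{it}=\varepsilon_i$ for all $t$, with independent uniform signs $\varepsilon_i$. This is the channel of [2] with one unknown bit per sender.
- The fading is **regular** if, for each $t$, the gains $H_{1t},\dots,H_{nt}$ are independent with $\mathbb EH_{it}^2=1$ and $\mathbb EH_{it}^4\le\kappa$. This includes the sign channel and Gaussian fading with any coherence time.

All parties observe a random variable $W$, chosen by the designer subject to $I(H;W)\le b$. It may contain any amount of shared randomness. The pair $(H,W)$, the noise, the samples $U_i\sim p_\theta$ and the senders' private randomness are mutually independent.

The symbol $X_{it}$ is any function of $U_i$, sender $i$'s private randomness, $W$ and $Y_1,\dots,Y_{t-1}$. The estimate $\hat\theta$ is any function of $(Y,W,H)$. The power constraint is

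$$\sum_{t=1}^s\mathbb E_\theta X_{it}^2\le sP\qquad\text{for all } i \text{ and all }\theta\in\Theta. \tag{2}$$

Expectations are over all randomness, including $W$. We write $R^*(\Theta)$ for the infimum of $\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|_2^2$ over these schemes.

We use the two models of [2], with $1\le k<d$ and the Gaussian sample variance normalized to one. The **sparse Gaussian location model** is

$$p_\theta=\mathcal N(\theta,I_d),\qquad \Theta_{\rm SG}=\{\theta\in[-B,B]^d:\|\theta\|_0\le k\}.$$

The **sparse product Bernoulli model** is

$$p_\theta=\prod_{j=1}^d\mathrm{Bernoulli}(\theta_j),\qquad \Theta_{\rm SB}=\{\theta\in[0,1]^d:\|\theta\|_1\le k\}.$$

Logarithms are natural. Define

$$D=s\log\!\big(2ns(1+P/\sigma_{\rm n}^2)\big),\qquad N=\min\{n,\ D+b\}. \tag{3}$$

The positive constants $c,C$ may change between occurrences. Unless called absolute, they may depend on $B$, $P/\sigma_{\rm n}^2$ and $\kappa$, but not on $n,s,d,k$ or $b$.

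## III. The effective number of senders

Our converse is first proved for a noiseless finite channel. In a *signed adder protocol* with modulus $q\ge2$, the symbols $X_{it}$ lie in $\mathbb Z_q$, and in round $t=1,\dots,s$ everyone hears

$$Y_t=\sum_i\varepsilon_iX_{it}\pmod q.$$

Here $\varepsilon$ is uniform on $\{\pm1\}^n$ and $I(\varepsilon;W)\le b$. The encoders are as in Section II, with no power constraint. Let $T_p$ be the law of the receiver's view $(\varepsilon,W,Y)$ when the samples have law $p$.

**Theorem 1.** *Let $p$ and $p_j=(1+L_j)p$, $j=1,\dots,d$, be probability laws with $1+L_j\ge1/K$. Put $D_0=s\log q$ and $N_0=\min\{n,D_0+b\}$. Every signed adder protocol satisfies the following, with $C$ absolute.*

*(a) If $|L_j|\le\lambda$, then*

$$\mathrm{KL}(T_p\|T_{p_j})\le CK\lambda^2N_0 .$$

*(b) If $\mathbb E_p\exp(\sum_ju_jL_j)\le\exp(v\|u\|_2^2/2)$ for all $u\in\mathbb R^d$, then*

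$$\sum_{j=1}^d\mathrm{KL}(T_p\|T_{p_j})\le CKv\,(D_0+\log n)\,N_0 .$$

Part (a) is the bound one would get from observing $O(N_0)$ samples directly. Part (b) adds that each of them effectively conveys only $O(D_0+\log n)$ nats.

The proof views the sum as a walk with one step per sender. The unknown sign lets us trade steps $\pm x$ for steps $\pm x'$ without changing the law of the position before or after the step. This trade is obstructed only to the extent that the transcript and $W$ carry information about the step. The chain rule limits the total obstruction to $O(D_0+b)$.

Quantization transfers Theorem 1 to the channel (1).

**Proposition 1.** *For every scheme of Section II there are a signed adder protocol, with the same bound $b$, and a function of its view whose law is within $1/50$ in total variation of the law of $\hat\theta$, for every $\theta\in\Theta$. The protocol has $D_0+\log n\le CD$ and $N_0\le CN$, with $C$ absolute.*

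In the other direction, order $N$ senders can be aligned.

**Proposition 2.** *On the sign channel with $2\le s\le n$, a set of $m\ge cN$ senders, determined by $W$, can learn their signs with probability at least $1-C/n$. This takes at most $\lfloor s/2\rfloor$ channel uses and expected energy at most $sP/2$ per sender, and it does not use the samples.*

## IV. Gaussian location model

### A. Estimation schemes

Let $s'=\lfloor s/2\rfloor$. For a sufficiently large absolute constant $C_0$, our schemes assume

$$C_0\,k\log(2d)\le s\le\min\{n,d\}. \tag{4}$$

*The energy scheme* uses neither feedback nor knowledge of the gains. It combines energy detection [5], the use of Gaussian tails [13], and the decoder of the count-min sketch [14].

If $\log n\le C_1\log^2d$, for a large constant $C_1$, it outputs zero. Otherwise, put $a=\frac12\sqrt{\log n}$ and $\beta=Pe^{-aB}/d$. Use shared randomness to draw $s'$ subsets of $\{1,\dots,d\}$, including each index independently with probability $1/(2k)$. Assign one channel use $t$ to each drawn set $J$ and each $\tau\in\{\pm1\}$. Sender $i$ transmits

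$$X_{it}=G_{it}\Big(\beta\sum_{j\in J}e^{\tau aU_{ij}-a^2/2}\Big)^{1/2}, \tag{5}$$

where the $G_{it}$ are private independent standard Gaussians. The receiver proceeds as follows.

1. For each $j$ and $\tau$, let $r_j^\tau$ be the minimum of $a^{-1}\log(Y_t^2/(n\beta))$ over the uses with sign $\tau$ and $j\in J$.
2. With $h=9\log d/a$, let $\hat\theta_j$ be $(r_j^{+}-h)_+-(r_j^{-}-h)_+$, clipped to $[-B,B]$. If no set contains $j$, put $\hat\theta_j=0$.

*The aligned scheme* is for the sign channel. It applies Proposition 2 and then a linear encoder as in [2]. Choose $\Phi\in\mathbb R^{s'\times d}$ with orthonormal rows such that

$$\frac{s'}{2d}\|u\|_2^2\le\|\Phi u\|_2^2\le\frac{2s'}{d}\|u\|_2^2\qquad\text{for all $2k$-sparse }u. \tag{6}$$

Under (4), such a matrix exists by [15, Theorem 5.2], applied to a uniformly random projection, whose concentration is given in [16, Lemma 2.2].

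Each of the $m$ aligned senders transmits $\alpha\Phi U_i$ times its estimated sign, where $\alpha^2=P/(2B^2+1)$. The receiver minimizes $\|\Phi\vartheta-Y'/(\alpha m)\|_2$ over $\vartheta\in\Theta_{\rm SG}$, where $Y'$ holds these $s'$ outputs. We do not claim that this decoder is computationally efficient.

### B. Main results on squared error risk

The lower bound does not need (4).

**Theorem 2.** *Let $\ell=\log(2nd)$. For every sign-symmetric channel, with $c$ absolute,*

$$R^*(\Theta_{\rm SG})\ge c\,k\min\left\{B^2,\ \frac1\ell\log^2\!\left(1+\sqrt{\frac{\ell d}{DN}}\right)\right\}. \tag{7}$$

**Theorem 3.** *Assume (4). Both schemes satisfy (2).*

*(a) If the fading is regular and $\log n\le d$, the energy scheme has worst-case risk at most $Ck\min\{1,\log^2d/\log n\}$.*

*(b) On the sign channel, the aligned scheme has worst-case risk at most $Ckd\log(ed/k)/(sN)$.*

**Corollary 1.** *Assume (4).*

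*(a) If the fading is regular and $sN\le d^{1-\gamma}$ for some $\gamma>0$, then, with constants that also depend on $\gamma$,*

$$R^*(\Theta_{\rm SG})\asymp k\min\left\{1,\frac{\log^2d}{\log n}\right\}.$$

*(b) On the sign channel, if $sN\ge d$, then*

$$\frac{c\,kd}{sN\log(2nd)}\le R^*(\Theta_{\rm SG})\le\frac{C\,kd\log(ed/k)}{sN}.$$

In case (a) the energy scheme attains the rate. In that regime, therefore, feedback, receiver knowledge of the gains and all $b$ nats of channel information together improve the risk by at most a constant factor.

## V. Product Bernoulli model

### A. Estimation scheme

Consider the sign channel with $2d\le s\le n$. After applying Proposition 2, each aligned sender transmits $\alpha U_i$ times its estimated sign over $d$ channel uses, with $\alpha^2=dP/k$. The receiver divides these outputs by $\alpha m$ and projects the result onto the convex set $\Theta_{\rm SB}$.

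### B. Main result on squared error risk

**Theorem 4.** *For every sign-symmetric channel and every $s$, we have $R^*(\Theta_{\rm SB})\ge ck/N$ with $c$ absolute. On the sign channel with $2d\le s\le n$, the scheme above satisfies (2) and attains this order, so that*

$$R^*(\Theta_{\rm SB})\asymp\frac{k}{\min\{n,\ s\log n+b\}}. \tag{8}$$

In this regime, each nat of phase information is worth one sample up to constants, until all $n$ samples are in use.

## VI. Comparison to digital lower bounds

Table I collects the results for the sign channel.

**TABLE I. Orders of risk on the sign channel with feedback**

| Model and regime | Achievability | Lower bound |
|---|---|---|
| Gaussian, (4), $sN\le d^{1-\gamma}$ | $k\min\{1,\frac{\log^2d}{\log n}\}$ | $k\min\{1,\frac{\log^2d}{\log n}\}$ |
| Gaussian, (4), $sN\ge d$ | $\frac{kd\log(ed/k)}{sN}$ | $\frac{kd}{sN\log(2nd)}$ |
| Bernoulli, $2d\le s\le n$ | $k/N$ | $k/N$ |

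First fix $s,d,k,b$ and let $n$ grow. The digital lower bounds in [2] are of order $1/\log n$. On any sign-symmetric channel, every scheme has risk $\Omega(1/\log n)$ in the Bernoulli model and $\Omega(1/\log^2n)$ in the Gaussian model. The exponential advantage is therefore lost. If $b$ is allowed to grow, risk $O(n^{-\eta})$ with $0<\eta\le1$ requires $b\ge n^{\eta-o(1)}$ in either model.

Phase information also governs how much bandwidth sparsity can save. On the sign channel, fix $k$ and take $d\le n\le d^{O(1)}$, $s\asymp d^{x}$ with $s\le d$, and $b=d^{y}$, where $0<x\le1$ and $0\le y\le1$. Corollary 1 gives

$$R^*(\Theta_{\rm SG})=\begin{cases}\Theta(1),&x+\max\{x,y\}<1,\\ d^{\,1-x-\max\{x,y\}+o(1)},&x+\max\{x,y\}>1.\end{cases}$$

Senders that must learn their phases through the channel thus face a threshold at $s=d^{1/2}$. At the bandwidth $s\asymp k\log(d/k)$ used in [2], Theorem 2 shows that vanishing risk requires $b\ge d^{1-o(1)}$.

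Some questions remain open. We have not closed the logarithmic gaps in the Gaussian model for $sN\ge d^{1-o(1)}$, or determined the Bernoulli rate for $s<2d$. The lower bounds also hold without feedback, but our aligned schemes need it when $b<D$.

## VII. Proofs

### A. Sparse Gaussian location model

*Proof of Theorem 2.* We hide one coordinate and truncate the Gaussians, following [11], [12]. Replacing $k$ by $\min\{k,\lfloor(d+1)/2\rfloor\}$ loses at most a factor of two, so assume $d-k+1\ge\max\{k,d/2\}$. For a small absolute constant $c_0\le1/4$, put

$$\rho^2=8\log(100nd),\qquad x=\rho\sqrt{\frac d{DN}},\qquad \delta=\min\Big\{B,\frac{c_0}{\rho}\log(1+x)\Big\}.$$

Since $D,N\ge\log2$, we have $\log(1+x)\le\rho^2$, and hence $\delta\le\rho/4$.

Fix a scheme and the protocol given by Proposition 1. Fix a set $J$ of size $k-1$ and let $\theta=\delta\mathbf 1_J$. Let $p$ and $p_j$ be $\mathcal N(\theta,I_d)$ and $\mathcal N(\theta+\delta e_j,I_d)$, both conditioned on the cube $\theta+[-\rho,\rho]^d$. In each case, conditioning changes the law of the $n$ samples by at most $2nd\,e^{-\rho^2/8}=1/50$ in total variation.

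Write $\xi=U-\theta$. Under $p$, the variables

$$L_j=\frac{e^{\delta\xi_j}}{\mathbb E_pe^{\delta\xi_j}}-1$$

are independent and centered. The denominator lies in $[1,e^{\delta\rho}]$. So we may take $K=e^{2\delta\rho}$, and $L_j$ is Lipschitz in $\xi_j$ with constant $\lambda=\delta e^{\delta\rho}$. With primes denoting independent copies,

$$\mathbb Ee^{uL_j}\le\mathbb E\cosh\big(u(L_j-L_j')\big)\le\mathbb E\cosh\big(u\lambda(\xi_j-\xi_j')\big)=\big(\mathbb E\cosh(u\lambda\xi_j)\big)^2\le e^{u^2\lambda^2}.$$

The last step holds because truncation makes $|\xi_j|$ stochastically smaller. Theorem 1(b) therefore applies with $v=2\lambda^2$.

The inequality $\sqrt{1+x}\,\log(1+x)\le x$ gives $\delta\rho\,e^{2\delta\rho}\le c_0x$. Hence

$$\sum_j\mathrm{KL}(T_p\|T_{p_j})\le C\delta^2e^{4\delta\rho}DN\le Cc_0^2d.$$

For small $c_0$, Pinsker's inequality shows that $\mathrm{TV}(T_p,T_{p_j})$ averages at most $1/4$ over $j\notin J$.

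Let $\mathbb P_J$ be the law of the original estimate at $\delta\mathbf 1_J$. Undoing truncation and quantization adds at most $4/50$, so $\mathrm{TV}(\mathbb P_J,\mathbb P_{J\cup\{j\}})$ averages at most $1/2$. Consequently,

$$\mathbb P_J(\hat\theta_j\ge\delta/2)+\mathbb P_{J\cup\{j\}}(\hat\theta_j<\delta/2)$$

averages at least $1/2$ over uniform $J$ and $j\notin J$. If the worst-case risk is $r$, Markov's inequality bounds the averages of the two terms by $4r/(\delta^2(d-k+1))$ and $4r/(\delta^2k)$. Thus $r\ge k\delta^2/16$. Since $\ell\le\rho^2\le C\ell$, this proves (7). $\square$

*Proof of Theorem 3(a).* If $\log n\le C_1\log^2d$, the risk $kB^2$ of the zero estimate suffices. Assume otherwise, and condition on the drawn sets.

For the use $t$ assigned to $(J,\tau)$, put $M_t=\sum_{j\in J}e^{\tau a\theta_j}$. Then $\mathbb EX_{it}^2=\beta M_t\le P$, which gives (2). Given the samples and gains, $Y_t$ is a centered Gaussian with variance $V_t+\sigma_{\rm n}^2$, where

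$$V_t=\beta\sum_iH_{it}^2\sum_{j\in J}e^{\tau aU_{ij}-a^2/2}.$$

We have $\mathbb EV_t=n\beta M_t$. Minkowski's inequality gives $\operatorname{Var}V_t\le\kappa ne^{a^2}\beta^2M_t^2$.

Let $J$ be nonempty. If $C_1$ is large, then $n^{-3/4}\le d^{-4}$ and

$$n\beta M_t\ge nPe^{-2aB}/d\ge2\sigma_{\rm n}^2.$$

By Chebyshev's inequality, $(V_t+\sigma_{\rm n}^2)/(n\beta M_t)\in[1/2,2]$ except with probability $4\kappa n^{-3/4}$. The square of a standard Gaussian lies in $[2d^{-8},d^8/2]$ except with probability $Cd^{-4}$. Since $s\le d$, with probability at least $1-Cd^{-3}$ every use with $J\neq\emptyset$ satisfies

$$\big|\log(Y_t^2/(n\beta))-\log M_t\big|\le8\log d. \tag{9}$$

Say that a set *isolates* $j$ if it contains $j$ and no other index in the support of $\theta$. Each drawn set isolates $j$ with probability at least $1/(4k)$. By (4), every $j$ is isolated by some set, except with probability $de^{-s'/(4k)}\le d^{-3}$.

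A set containing $j$ has $M_t\ge e^{\tau a\theta_j}$, and a set isolating $j$ has $M_t\le d\,e^{a(\tau\theta_j)_+}$. On the two events above, (9) therefore gives

$$\tau\theta_j-h\le r_j^\tau\le(\tau\theta_j)_++h.$$

So $\hat\theta_j=0$ off the support and $|\hat\theta_j-\theta_j|\le2h$ on it. The loss never exceeds $4B^2d$, so the risk is at most $4kh^2+Cd^{-2}$. As $\log n\le d$, this is at most $Ck\log^2d/\log n$. $\square$

*Proof of Theorem 3(b).* By (6), the second stage uses energy at most

$$\alpha^2(\|\Phi\theta\|_2^2+s')\le\alpha^2s'(2B^2+1)\le sP/2.$$

Together with Proposition 2, this gives (2).

Given successful alignment, $Y'/(\alpha m)=\Phi\theta+\xi$, where $\xi\sim\mathcal N(0,v_0I)$ and

$$v_0=\frac1m+\frac{\sigma_{\rm n}^2}{\alpha^2m^2}\le \frac Cm.$$

Optimality of $\hat\theta$ gives $\|\Phi(\hat\theta-\theta)\|_2\le2\max_\Pi\|\Pi\xi\|_2$, where $\Pi$ ranges over the projections onto spans of $2k$ columns of $\Phi$. Each projection satisfies $\mathbb E\exp(\|\Pi\xi\|_2^2/(4v_0))\le2^k$. Jensen's inequality then gives

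$$\mathbb E\max_\Pi\|\Pi\xi\|_2^2\le4v_0\log\Big(2^k\binom d{2k}\Big)\le Cv_0k\log(ed/k).$$

By (6), the conditional risk is at most $Ckd\log(ed/k)/(sm)$. Failed alignment adds at most $4kB^2\cdot C/n$, which is absorbed because $s\le d$ and $m\le n$. Finally, $m\ge cN$. $\square$

*Proof of Corollary 1.* Under (4) we have $D\le Cs\ell$, so (7) implies

$$R^*(\Theta_{\rm SG})\ge ck\min\Big\{1,\ \ell^{-1}\log^2\!\big(1+\sqrt{d/(sN)}\big)\Big\}.$$

In case (a), the logarithm is at least $(\gamma/2)\log d$, and $\ell\le3\max\{\log n,\log d\}$. This gives the lower bound. Also $\log n\le N\le d$, so Theorem 3(a) applies. In case (b), use $\log(1+u)\ge u/2$ on $[0,1]$ and Theorem 3(b). $\square$

### B. Sparse product Bernoulli model

*Proof of Theorem 4.* Consider the $2^k$ parameters with $\theta_j=\frac12\pm\delta$ for $j\le k$ and $\theta_j=0$ otherwise, where $\delta=c_0/\sqrt N\le1/4$. For two of them that differ in one coordinate, Theorem 1(a) applies with $K=3$ and $\lambda=8\delta$.

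For a small absolute $c_0$, Proposition 1 and Pinsker's inequality show that the two laws of $\hat\theta$ are within $1/2$ in total variation. Under the uniform prior on these parameters, each of the first $k$ coordinates is therefore estimated with error at least $\delta$ with probability at least $1/4$. The risk is at least $k\delta^2/4$.

In the scheme, the second stage uses energy $\alpha^2\|\theta\|_1\le dP\le sP/2$, so (2) holds. Projection does not increase the error. Given successful alignment, the risk is thus at most

$$\frac km+\frac{d\sigma_{\rm n}^2}{\alpha^2m^2}\le\frac{Ck}m.$$

The loss never exceeds $2k$, so failed alignment adds at most $Ck/n$. Now use $m\ge cN$ and $D\asymp s\log n$. $\square$

### C. Quantization and alignment

*Proof of Proposition 1.* Draw uniform signs $\varepsilon$ independently of everything else, and put $H'_{it}=\varepsilon_iH_{it}$. Sign symmetry makes $H'$ independent of $\varepsilon$. The side information $W'=(W,H',Z)$ therefore satisfies

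$$I(\varepsilon;W')=I(\varepsilon;W\mid H')\le I(\varepsilon,H';W)=I(H;W)\le b.$$

Set

$$\Delta=\frac{\sigma_{\rm n}}{100ns},\qquad\Gamma=100ns\sqrt P,\qquad q=\lceil2(\Gamma/\Delta+n)\rceil+1.$$

This choice of $q$ gives the stated bounds on $D_0$ and $N_0$.

In round $t$, sender $i$ computes $X_{it}$ by its original encoder from the simulated outputs $\tilde Y_{<t}$, and sends $\lfloor H'_{it}X_{it}/\Delta\rfloor$ modulo $q$. Everyone lifts the signed sum to an integer in $(-q/2,q/2]$, multiplies it by $\Delta$, and adds $Z_t$ to obtain $\tilde Y_t$. The estimate $\hat\theta(\tilde Y,W,H)$ is a function of the view.

Condition on the samples, the private randomness, $H$, $\varepsilon$, $W$ and a common output history. Both $Y_t$ and $\tilde Y_t$ are then Gaussian with variance $\sigma_{\rm n}^2$. If $|\sum_iH_{it}X_{it}|\le\Gamma$, no wraparound occurs and their means differ by at most $n\Delta$. In that case they can be coupled to agree except with probability $n\Delta/\sigma_{\rm n}$.

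In the original scheme, the Cauchy–Schwarz inequality and (2) give

$$\sum_t\mathbb E\Big|\sum_iH_{it}X_{it}\Big|\le ns\sqrt P.$$

Coupling round by round thus fails with probability at most $sn\Delta/\sigma_{\rm n}+ns\sqrt P/\Gamma=1/50$. $\square$

*Proof of Proposition 2.* If $b\ge D$, let $W$ list the first $m=\min\{n,\lfloor b\rfloor\}$ signs.

Otherwise put $s'=\lfloor s/2\rfloor$ and

$$r=\min\{\lceil(\log n)/4\rceil,\lfloor n/s'\rfloor\},\qquad m=rs'\ge cN.$$

Use shared randomness to select $m$ senders uniformly and to assign $r$ of them to each of $s'$ channel uses. Within a use, they transmit $\alpha_0,2\alpha_0,\dots,2^{r-1}\alpha_0$, where $\alpha_0^2=nP/(r4^r)\ge c\sqrt nP$. The expected energy per sender is at most $(m/n)4^r\alpha_0^2=s'P$.

The $2^r$ possible signed sums are distinct and spaced $2\alpha_0$ apart. Rounding the fed-back outputs therefore reveals all $m$ signs, except with probability $2s'\exp(-\alpha_0^2/(2\sigma_{\rm n}^2))\le C/n$. $\square$

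### D. The data processing inequality

The following lemma concerns a single value of a single sum. This is what allows it to handle feedback.

Let $\mu_1,\dots,\mu_n$ be laws on a finite abelian group $\mathcal G$, and let $S_i=\sum_{l\le i}\varepsilon_lX_l$. Write $f_i(\cdot\mid\varepsilon_{\le i})$ for the mass function of $S_i$ when the signs are fixed and the $X_l\sim\mu_l$ are independent.

Fix $y\in\mathcal G$ and a law $\pi$ on the sign vectors with $f_n(y\mid\varepsilon)>0$. Define a law $Q$ by drawing $\varepsilon\sim\pi$ and then drawing $X$ from $\prod_i\mu_i$ conditioned on $S_n=y$. Extend $Q$ by variables $X_i'\sim\mu_i$, independent of everything else. Put

$$A=\mathbb E_Q\log\frac1{f_n(y\mid\varepsilon)},\qquad A'=A+\mathrm{KL}(\pi\|\mathrm{unif}).$$

Thus $A'$ is the divergence of the $Q$-law of $(\varepsilon,X)$ from $\mathrm{unif}\otimes\prod_i\mu_i$.

**Lemma 1.** *There are random variables $\omega_i\in[0,1]$, with $\sum_i\mathbb E_Q\omega_i\le96A'$, that have the following property. Let $\tilde\mu_i=(1+g_i)\mu_i$ be any probability laws with $1+g_i\ge1/K$, and let $\tilde f_i$ be the corresponding mass functions. Then*

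$$\mathbb E_Q\log\frac{f_n(y\mid\varepsilon)}{\tilde f_n(y\mid\varepsilon)}\le-\sum_i\mathbb E_Qg_i(X_i)+K\sum_i\mathbb E_Q\big[\omega_i\,(g_i(X_i)-g_i(X_i'))^2\big]. \tag{10}$$

*The $\omega_i$ do not depend on the $g_i$.*

*Proof.* **Step 1: two involutions.** Fix $i$ and write $\mu=\mu_i$. Let $(a,z,\tau,x,x')$ denote a value of $(\varepsilon_{<i},S_{i-1},\varepsilon_i,X_i,X_i')$, with $x,x'$ in the support of $\mu$. Its $Q$-probability can be written as $w\nu$, where

$$\nu=\tfrac12\mu(x)\mu(x')$$

and $w$ does not depend on $x'$. Call $(a,z)$ the *tail* of the tuple and $(a,\tau,z+\tau x)$ its *head*. Define

$$F(a,z,\tau,x,x')=(a,z,-\tau,x',x),$$

$$R(a,z,\tau,x,x')=(a,z+\tau(x-x'),\tau,x',x).$$

These are commuting involutions. Both preserve $\nu$ and exchange $x$ with $x'$. The map $F$ fixes the tail, and $R$ fixes the head. Let

$$w_*=\min\{w,\ w\circ F,\ w\circ R,\ w\circ F\circ R\},$$

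which is invariant under both maps. On $\{w>0\}$, set $\omega_i=(1-w_*/w)^2$.

**Step 2: the total weight.** Put

$$u_F=\int(\sqrt w-\sqrt{w\circ F})^2\,d\nu,\qquad u_R=\int(\sqrt w-\sqrt{w\circ R})^2\,d\nu.$$

By the triangle inequality, the corresponding integral for $F\circ R$ is at most $2u_F+2u_R$. Since $w(1-w_*/w)^2\le4(\sqrt w-\sqrt{w_*})^2$, it follows that

$$\mathbb E_Q\omega_i\le12(u_F+u_R). \tag{11}$$

We use the following consequence of the bound of squared Hellinger distance by divergence. If $\varphi$ is a probability density with respect to a law $\mu_0$, and $\zeta,\zeta'$ each have law $\mu_0$, then

$$\mathbb E\big(\sqrt{\varphi(\zeta)}-\sqrt{\varphi(\zeta')}\big)^2\le4\,\mathbb E_{\mu_0}(\sqrt\varphi-1)^2\le4\,\mathrm{KL}(\varphi\mu_0\|\mu_0).$$

Apply this for each tail, with $\mu_0=\mathrm{unif}\otimes\mu$ and the pair $(\tau,x),(-\tau,x')$. It gives

$$u_F\le4\,\mathbb E_Q\,\mathrm{KL}\big(Q_{\varepsilon_i,X_i\mid\text{tail}}\,\|\,\mathrm{unif}\otimes\mu\big).$$

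The tail is a function of $(\varepsilon_{<i},X_{<i})$. By convexity and the chain rule, these bounds sum over $i$ to at most $4A'$.

Given $\varepsilon$ and $S_i$, the condition $S_n=y$ involves only $X_{>i}$. Hence, for the head $(a,\tau,\bar z)$,

$$Q(X_i=x\mid\text{head})=\mu(x)\,\frac{f_{i-1}(\bar z-\tau x\mid a)}{f_i(\bar z\mid a,\tau)}. \tag{12}$$

Applying the Hellinger bound for each head, with $\mu_0=\mu$, gives

$$u_R\le4\,\mathbb E_Q\log\frac{f_{i-1}(S_{i-1}\mid\varepsilon_{<i})}{f_i(S_i\mid\varepsilon_{\le i})}.$$

These bounds telescope to $4A\le4A'$. With (11), we obtain $\sum_i\mathbb E_Q\omega_i\le96A'$.

**Step 3: a change of measure.** Write $g=g_i(X_i)$ and $g'=g_i(X_i')$. Let $\mathbb E'$ average over $X_i'$ alone, so that $\mathbb E'g'=0$. Define

$$\eta=\mathbb E'\big[(g-g')\,w_*/w\big].$$

Since $(g'-g)_+\le1+g'-1/K$, we have $1+\eta\ge1/K$. If $\psi$ is a function of the tail or a function of the head, then

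$$\mathbb E_Q[\psi\eta]=\int\psi\,(g-g')\,w_*\,d\nu=0,$$

because $F$ or $R$, respectively, negates the integrand. Thus $\hat Q=(1+\eta)Q$ is a probability law with the same tail marginal and the same head marginal as $Q$.

Moreover, $g-\eta=\mathbb E'[(g-g')(1-w_*/w)]$, so Jensen's inequality gives

$$\mathbb E_Q(g-\eta)^2\le\mathbb E_Q[\omega_i(g-g')^2]. \tag{13}$$

**Step 4: telescoping.** Let

$$\phi_i=\log\frac{\tilde f_i(S_i\mid\varepsilon_{\le i})}{f_i(S_i\mid\varepsilon_{\le i})},\qquad\phi_0=0.$$

Then $\phi_{i-1}$ is a function of the tail and $\phi_i$ is a function of the head. By (12) and the convolution formula for $\tilde f_i$,

$$\mathbb E_Q\big[(1+g)e^{\phi_{i-1}-\phi_i}\big]=1.$$

Rewrite this as an expectation under $\hat Q$ and apply Jensen's inequality. Because the tail and head marginals are unchanged,

$$\begin{aligned}\mathbb E_Q[\phi_i-\phi_{i-1}]&\ge\mathbb E_Q\Big[(1+\eta)\log\frac{1+g}{1+\eta}\Big]\\&\ge\mathbb E_Q\Big[g-\eta-\frac{(g-\eta)^2}{1+g}\Big]\\&\ge\mathbb E_Qg-K\,\mathbb E_Q[\omega_i(g-g')^2].\end{aligned}$$

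The second line uses $\log u\ge1-1/u$. The third uses $\mathbb E_Q\eta=0$ and (13). Summing over $i$ proves (10). $\square$

*Proof of Theorem 1.* Absorb each sender's private randomness into its sample, and let $\mathcal G=\mathbb Z_q^s$. Fix a value of $W$ and a possible transcript $y\in\mathcal G$. Substituting $y$ for the feedback turns sender $i$'s encoders into a single map $\chi_i$ from samples to $\mathcal G$. By induction on the rounds,

$$Y=y\quad\Longleftrightarrow\quad\sum_i\varepsilon_i\chi_i(U_i)=y.$$

Let $\mu_i$ be the law of $\chi_i(U_i)$ under $p$. Its law under $p_j$ is $(1+g_{ij})\mu_i$, where

$$g_{ij}(x)=\mathbb E_p[L_j(U_i)\mid\chi_i(U_i)=x],\qquad 1+g_{ij}\ge1/K.$$

Under $p$, the posterior of $(\varepsilon,X)$ given $W$ and $Y=y$ is a law $Q$ as in Lemma 1, with $\pi$ the posterior of the signs. The probabilities of $Y=y$ given $(\varepsilon,W)$, under $p$ and $p_j$, are $f_n(y\mid\varepsilon)$ and $\tilde f_n(y\mid\varepsilon)$. Averaging the left side of (10) over $(W,Y)$ therefore gives $\mathrm{KL}(T_p\|T_{p_j})$.

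The linear terms average to zero. Indeed, for fixed $\varepsilon$ and $W$, any nonempty event $\{Y=y,X=x\}$ is the product event $\bigcap_i\{\chi_i(U_i)=x_i\}$. Hence

$$g_{ij}(X_i)=\mathbb E_p[L_j(U_i)\mid\varepsilon,W,Y,X],$$

which has mean zero. We conclude that

$$\mathrm{KL}(T_p\|T_{p_j})\le K\sum_i\mathbb E\big[\omega_i(g_{ij}(X_i)-g_{ij}(X_i'))^2\big]. \tag{14}$$

Writing $\mathsf H$ for entropy, we have

$$\mathbb EA=\mathsf H(Y\mid\varepsilon,W)\le D_0,$$

$$\mathbb EA'=\mathsf H(Y\mid\varepsilon,W)+I(\varepsilon;W,Y)=\mathsf H(Y\mid W)+I(\varepsilon;W)\le D_0+b.$$

Since also $\omega_i\le1$, it follows that $\sum_i\mathbb E\omega_i\le96N_0$. Part (a) now follows from (14) and $|g_{ij}|\le\lambda$.

For part (b) we use a standard sub-Gaussian estimate, of the kind used in [9]. By Jensen's inequality,

$$\exp\Big(\sum_ju_jg_{ij}(x)\Big)\le\frac{e^{v\|u\|_2^2/2}}{\mu_i(x)}.$$

Taking $u_j=g_{ij}(x)/v$ gives

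$$\sum_jg_{ij}(x)^2\le2v\log\frac1{\mu_i(x)}\le2v\big(D_0+\log n+\zeta_i(x)\big), \tag{15}$$

where $\zeta_i(x)=\max\{0,-\log(n|\mathcal G|\mu_i(x))\}$.

We have $\mathbb E_{\mu_i}e^{\zeta_i}\le1+1/n$. Hence $\mathbb E_Q\zeta_i(X_i')\le1/n$, and the variational formula for divergence gives

$$\mathbb E_Q\zeta_i(X_i)\le\mathrm{KL}(Q_{X_i}\|\mu_i)+1/n.$$

By superadditivity against a product law and convexity in $\varepsilon$,

$$\sum_i\mathrm{KL}(Q_{X_i}\|\mu_i)\le\mathrm{KL}\Big(Q_X\,\Big\|\,\prod_i\mu_i\Big)\le A.$$

The $\omega_i$ are the same for every $j$. Summing (14) over $j$ and using (15) therefore yields

$$\sum_j\mathrm{KL}(T_p\|T_{p_j})\le4Kv\big(192(D_0+\log n)N_0+D_0+2\big).$$

Since $D_0,N_0\ge\log2$, this proves part (b). $\square$
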